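# ONE RANKING FITS ALL: THE EXACT LIMIT OF ARCHITECTURE PROBING VIA FISHER INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A federated server can serve every computation budget by ranking the units of one model and giving each client the top $k$. We determine how good such a ranking can be for a frozen random layer with $d$ units and $m$ samples, where $d$ is polynomially larger than $m$. Measure prediction errors in units of $\sqrt{m/(d\log(d/m))}$. Then a collection of error distributions, one per client, can be maintained at all intermediate sizes if and only if their Fisher informations have data-weighted mean at most 8. In particular, the optimal mean squared error is $(1+o(1))\,m/(8d\log(d/m))$. The lower bound covers every ranking, however it is computed, and a polynomial-time federated algorithm matches it. Training bounded output weights lowers this error only by shrinking them. Finally, in the Gaussian case, a ranking can be almost exact once in every $m^{1+\varepsilon}$ sizes, although the sizes in between must still obey the lower bound.

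## 1 INTRODUCTION

In model-heterogeneous federated learning (FL), clients with different capacities run different submodels of one global model. Static extraction (Diao et al., 2021; Horváth et al., 2021) and rolling extraction (Alam et al., 2022) choose these submodels without consulting the data. FedMAP (Anonymous, n.d.) adds an *architecture probing* step, which freezes the weights and learns one score per parameter. Its most accurate extraction rule keeps the $k$ highest scores, so the object it learns is a ranking.

The promise of this design is that one ranking serves all sizes, including sizes absent from training. Three questions follow. What is the best loss that one ranking can deliver at every size? Can that ranking be found efficiently? When does accuracy at the trained sizes carry over to the others? The analysis of FedMAP measures progress against unknown optimal masks, and it leaves these questions open.

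We answer all three for a frozen layer with independent random responses. This is the multidimensional form of the subset-sum model behind the theory of supermasks (Pensia et al., 2020). As $k$ grows, the residual of the top-$k$ submodel performs a random walk, and the choice of the next unit steers that walk. Holding the residuals in a prescribed distribution costs information at a rate proportional to its Fisher information. A ranking supplies $\log(d/m)$ usable nats per unit, and we show that all of them can be spent.

**Contribution.**

- We characterize the error distributions that one ranking can achieve at all intermediate sizes. The answer is a single inequality, independent of the law of the responses. It gives the optimal value, with its constant, of every continuous coercive loss of the rescaled error and of the maximum error.
- We give a polynomial-time algorithm that approaches every achievable point. For this problem, exhaustive search over all $d!$ rankings has no asymptotic advantage.
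- We locate the spacing of trained sizes that controls unseen sizes. Spacing $o(m/\log m)$ always suffices, and spacing $m^{1+\varepsilon}$ can fail by a superpolynomial factor.

## 2 RELATED WORKS

**Nested models and supermasks.** Weight sharing across sizes underlies once-for-all networks (Cai et al., 2020) and nested low-rank models (Zaccone et al., 2026). Mask learning on frozen random weights originates with Zhou et al. (2019) and was brought to FL by Isik et al. (2023). Subset-sum arguments show that a single mask can be exponentially accurate (Pensia et al., 2020; Kumar & Natale, 2026). Turner et al. (2020) give the sharp analogue for signs. These existence results do not constrain a whole chain of masks.

**Ordering and balancing vectors.** Keeping all partial sums small is the Steinitz problem. The optimal worst-case Euclidean bound (OpenAI, 2026), applied to zero-sum vectors of norm about $\sqrt m$, corresponds to mean squared error $O(m/d)$ in our normalization. Online balancing of random vectors works at the same scale (Bansal & Spencer, 2020). For random vectors and intermediate prefixes, we improve this scale by a logarithmic factor and identify the exact constant. The closest work in method is Fiedler et al. (2026), who express online balancing as steering a Brownian motion under an $L^2$ constraint on the drift. We share that viewpoint. Our lower bound, however, must cover offline choices, and our algorithm must examine each vector many times.

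**Connected perceptron solutions.** Paths of solutions in the binary perceptron were constructed by Abbe et al. (2022) and studied with physics methods by Barbier (2024; 2026). With $\alpha=m/d$, our error scale $\sqrt{\alpha/\log(1/\alpha)}$ is the overlap-gap scale of Gamarnik et al. (2022). To our knowledge, no sharp threshold was known for monotone paths, which are what a ranking produces.

**Borrowed tools.** The lower bound uses the exponential test functions of Donsker & Varadhan (1975). The algorithm uses the soft local times of Popov & Teixeira (2015). The gain from selecting well-aligned columns also drives sparse regression codes (Venkataramanan et al., 2014).

## 3 PRELIMINARY AND THEORETICAL ANALYSIS ON RANKINGS

There are $N$ clients whose datasets $\mathcal D_1,\dots,\mathcal D_N$ partition $[m]$. Unit $j\in[d]$ has a response vector $a_j\in\mathbb R^m$ and an output weight $x_j$. A mask $\mathcal M\in\{0,1\}^d$ predicts the labels $y\in\mathbb R^m$ by $d^{-1/2}\sum_j\mathcal M_jx_ja_j$. Unless stated otherwise, the weights are frozen at $x_j=1$. Put

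$$\Lambda=\log(d/m),\qquad \tau=m/\Lambda .$$

A ranking is a permutation $\sigma$ of $[d]$. Its top-$k$ submodel has error vector $\sqrt{\tau/d}\,R_k$, where

$$R_k=\tau^{-1/2}\Big(\sum_{j\le k}x_{\sigma(j)}a_{\sigma(j)}-\sqrt d\,y\Big),\qquad \mathrm{MSE}_k=\frac{\tau}{d}\cdot\frac{\|R_k\|_2^2}{m}. \tag{1}$$

Let $\hat\nu_{c,k}$ be the empirical law of $(R_{k,i})_{i\in\mathcal D_c}$. The empty and full masks involve no choice, so we fix any $0<\gamma_-<\gamma_+<1$ and serve the sizes $\mathcal K=[\gamma_-d,\gamma_+d]\cap\mathbb Z$.

**Case study: Squared loss.** The following heuristic predicts the answer. Adding a unit $a$ to the unscaled residual $z$ changes $\|z\|^2$ by about $2\langle z,a\rangle+m$. The direction of $z$ persists for about $\tau$ steps, and the best $\tau$ of the $d$ units have projection about $\sqrt{2\Lambda}$ against it. The two terms balance when $\|z\|=m/\sqrt{8\Lambda}$, that is, when $\|R_k\|^2/m=1/8$. A proof must show that planning ahead does not help and that useful units never run out.

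**Assumption 3.1 (Random responses).** The entries of the $a_j$ are i.i.d. from a fixed sub-Gaussian law $\mu_0$ with mean 0 and variance 1. The labels are deterministic and $\|y\|_\infty=O(1)$.

**Assumption 3.2 (Polynomial width).** We let $m\to\infty$ with $N$ fixed, $|\mathcal D_c|/m\to w_c>0$, and $m^{1+\beta}\le d\le m^{1/\beta}$ for some fixed $\beta>0$.

For example, Assumption 3.1 holds for a Gaussian hidden layer on orthonormal inputs, such as one-hot tokens, with any standardized Lipschitz activation.

The Fisher information of a probability law $\nu$ on $\mathbb R$ is

$$I(\nu)=\sup_{h\in C_c^\infty}\ -\int(2h'+h^2)\,d\nu. \tag{2}$$

It equals $4\int\psi'^2$ if $\nu$ has density $\psi^2$ with $0\le\psi\in H^1(\mathbb R)$, and it is infinite otherwise (Huber, 1981, Chapter 4). Call $(\nu_1,\dots,\nu_N)$ *achievable* if some rankings, depending arbitrarily on the instance, satisfy

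$$\max_{k\in\mathcal K}\max_c\ \mathrm{dist}(\hat\nu_{c,k},\nu_c)\to0\quad\text{in probability}.$$

Here dist is the bounded Lipschitz distance.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, $(\nu_1,\dots,\nu_N)$ is achievable if and only if*

$$\sum_{c=1}^N w_c\,I(\nu_c)\le 8. \tag{3}$$

Necessity holds in a stronger form, which allows trained weights and short ranges of sizes. Almost sure statements refer to any joint realization of the instances for different $m$.

**Theorem 3.4.** *Almost surely, the following holds. For each $m$, choose any ranking, any weights bounded uniformly in $m$, and any interval $W\subseteq\{0,\dots,d-1\}$ with $|W|/\tau\to\infty$. Suppose that along a subsequence*

$$\frac1{|W|}\sum_{k\in W}x_{\sigma(k+1)}^2\to\bar x^2>0,\qquad \frac{\sum_{k\in W}x_{\sigma(k+1)}^2\,\hat\nu_{c,k}}{\sum_{k\in W}x_{\sigma(k+1)}^2}\Rightarrow\nu_c$$

*for probability laws $\nu_c$. Then $\bar x^2\sum_cw_cI(\nu_c)\le8$.*

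**Corollary 3.5.** *The following limits hold in probability.*

*(a) Let $L_c:\mathbb R\to[0,\infty)$ be continuous and tend to infinity at $\pm\infty$. Then*

$$\min_\sigma\max_{k\in\mathcal K}\frac1m\sum_c\sum_{i\in\mathcal D_c}L_c(R_{k,i})\ \to\ \inf\Big\{\sum_cw_c\!\int\! L_c\,d\nu_c:\ (3)\text{ holds}\Big\}.$$

*The limit is unchanged if the maximum over $k$ is replaced by the average.*

*(b) For $L_c(r)=\lambda_cr^2$ with $\lambda_c>0$, the limit is $\frac18(\sum_cw_c\sqrt{\lambda_c})^2$. In particular,*

$$\min_\sigma\max_{k\in\mathcal K}\mathrm{MSE}_k=(1+o(1))\,\frac{m}{8d\log(d/m)}.$$

*(c) $\min_\sigma\max_{k\in\mathcal K}\|R_k\|_\infty\to\pi/\sqrt8$.*

*(d) Fix $0<\bar x\le B$. Minimize $\max_{k\in\mathcal K}\mathrm{MSE}_k$ jointly over rankings and weights $x\in[-B,B]^d$ for which $(x_{\sigma(k+1)})_{k\in\mathcal K}$ has mean square at least $\bar x^2$. The minimum is $(1+o(1))\,\bar x^2\tau/(8d)$.*

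**Remark 3.6.** Inequality (3) is a budget shared by the clients. To keep its mean squared error at $v_c\tau/d$, client $c$ must use at least $w_c/v_c$ of the 8 available, and Gaussian errors use exactly this much. Part (d) shows that alternating between weights and masks can improve the optimum only through the scale of the weights. Some constraint on the scale is necessary, because units of weight zero can pad a small submodel to any size.

The proofs are in Appendices A–C.

## 4 RANKPROBE: AN APPROACH FOR OPTIMAL RANKING

### 4.1 TARGET LAWS AND DRIFTS

Call a law *regular* if it has density $\psi^2$ with

$$\psi(r)=\cos(\omega r)\,e^{g(r)}\mathbf 1_{\{|r|<K\}},\qquad \omega=\frac{\pi}{2K},\qquad g'\in C_c^\infty(-K,K).$$

Appendix C shows that every point of (3) is a limit of regular laws that satisfy (3) strictly. Fix such laws $\nu_c$, with support radii $K_c$.

A Brownian motion with drift $\psi'/\psi$ has stationary density $\psi^2$. We truncate this drift at height $H=\log^2m$. Fix a smooth, odd, nondecreasing function $\varsigma$ with $\varsigma(t)=t$ on $[0,\frac12]$ and $\varsigma=1$ on $[2,\infty)$. Define

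$$h(r)=\begin{cases}g'(r)-H\varsigma\big(\omega\tan(\omega r)/H\big),&|r|<K,\\ -H\operatorname{sign}(r),&|r|\ge K.\end{cases} \tag{4}$$

Client $c$ has its own drift $h_c$. A sample subscript, as in $h_i$ or $K_i$, refers to the client that owns sample $i$.

### 4.2 SCORING

By clipping, centering and rescaling the identity function, choose a bounded $\chi:\mathbb R\to\mathbb R$ such that, for $a\sim\mu_0$,

$$\mathbb E\chi(a)=0,\qquad \mathbb E[a\chi(a)]=1,\qquad \alpha:=\frac{\chi_2}{8}\sum_cw_cI(\nu_c)<1,\quad\text{where }\chi_2=\mathbb E\chi(a)^2.$$

This is possible because $\chi_2\to1$ as the clipping level grows.

Sample $i$ begins to influence the ranking at step $s_i=\lfloor i\gamma_-d/(2m)\rfloor$. The staggering ensures that few active samples are far from equilibrium at any time. At step $s$, a response vector $a\in\mathbb R^m$ receives the score $\tilde\rho_s(a)$, where

$$\theta_{s,i}=\frac{h_i(R_{s,i})}{\sqrt\tau}\mathbf 1_{\{s\ge s_i\}},\qquad \rho_s(a)=\prod_{i=1}^m\big(1+\theta_{s,i}\chi(a(i))\big),\qquad \tilde\rho_s=\min(\rho_s,D) \tag{5}$$

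and $D=e^{(1+\alpha)\Lambda/2}$. For large $m$, each factor in $\rho_s$ lies in $[\frac12,2]$. The logarithm of $\rho_s$ is a sum over clients. Up to the truncations, its first-order term is the negative mask gradient of the surrogate loss $-\sum_i\log\psi_i(R_{s,i})$.

### 4.3 ALGORITHM DESIGN

**Algorithm 1** RankProbe

1. The server draws independent $U_1,\dots,U_d\sim\mathrm{Unif}[0,1]$.
2. For $s=0,\dots,\lfloor\gamma_+d\rfloor-1$:
   - Each client reports its part of $\log\rho_s(a_j)$ for every unranked $j$.
   - The server computes $\xi_s=\min_jU_j/\tilde\rho_s(a_j)$ over unranked $j$ and announces the minimizer as $\sigma(s+1)$.
   - The server sets $U_j\leftarrow U_j-\xi_s\tilde\rho_s(a_j)$, and the clients update their residuals.
3. The remaining units are appended in any order.

**Theorem 4.1.** *Let the $\nu_c$ be regular with $\sum_cw_cI(\nu_c)<8$, and let $\varepsilon>0$. Algorithm 1 uses $O(md^2)$ arithmetic operations and function evaluations. With probability $1-m^{-\omega(1)}$, its output satisfies*

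$$\mathrm{dist}(\hat\nu_{c,k},\nu_c)\le\varepsilon\quad\text{and}\quad|R_{k,i}|\le K_i+\varepsilon\qquad\text{for all }k\in\mathcal K,\ c\in[N],\ i\in[m].$$

## 5 SIZES UNSEEN IN TRAINING

**Theorem 5.1.** *(a) Almost surely, for large $m$, every ranking satisfies $\|R_k-R_{k'}\|_2^2/m\le C|k-k'|/\tau$ whenever $|k-k'|\le\tau$. Moreover, on any intervals $W$ with $|W|/\tau\to\infty$, every ranking has average $\mathrm{MSE}_k$ at least $(1-o(1))\tau/(8d)$.*

*(b) Let $\mu_0=\mathcal N(0,1)$ and $0<\varepsilon<\beta$. With probability tending to one, there is a ranking for which every $\lceil m^{1+\varepsilon}\rceil$ consecutive sizes in $\mathcal K$ include a size with $\|R_k\|_2\le\exp(-m^{\varepsilon/3})$.*

**The influence of the training grid.** By (a), a grid of spacing $o(\tau)$ determines the root mean squared error at all sizes, up to a vanishing fraction of the optimum. By (b), a polynomially coarser grid can be fitted almost exactly, while (a) forces large errors between its points. Thus an unseen size need not perform between its two trained neighbors, as it did in the experiments on FedMAP. Part (b) also shows that the error floor disappears if clients may leave $m^{1+\varepsilon}$ units of their budget unused. That construction uses exhaustive search.

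**Comparison with other extraction strategies.** With frozen weights, a data-independent mask of size $\gamma d$ has mean squared error $\gamma+\|y\|^2/m+o(1)$. Probing therefore gains a factor of order $(d/m)\log(d/m)$. FedMAP can also sample masks by repeated Bernoulli thinning. With the same coins for every budget, this returns prefixes of a random ranking. Since (a) covers all rankings at once, the same floor applies whenever the sampler fills each budget to within $o(\tau)$ units.

## 6 CONCLUSION

For a frozen random layer, the ability of one ranking to serve all sizes is described exactly by the inequality $\sum_cw_cI(\nu_c)\le8$, and the limit can be approached in polynomial time. The results are asymptotic and rely on independent responses. They do not cover trained hidden features or weight-level masks in deep networks. We have also not optimized communication: Algorithm 1 uses one round per ranked unit, and in each round the clients score all remaining units.

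## A PROOF OF THEOREM 3.4

Throughout the appendices, $m$ is large. The positive constants $C$ and $\kappa$ are independent of $m$ and may change between occurrences. "With overwhelming probability" (w.o.p.) means with probability $1-m^{-\omega(1)}$. Assumption 3.2 gives $\Lambda\asymp\log m$.

Fix smooth functions $g_1,\dots,g_N$ with a common period, and define

$$\Gamma(r)=-\frac1{2m}\sum_{i=1}^m\big(g_i''+g_i'^2\big)(r_i),\qquad r\in\mathbb R^m .$$

This function is bounded and $C/\sqrt m$-Lipschitz. A *walk* of length $n$ consists of a start $r_0\in\mathbb R^m$, distinct indices $j_1,\dots,j_n$, and weights $u_1,\dots,u_n\in[-B,B]$. Its positions and its value are

$$r_s=r_0+\tau^{-1/2}\sum_{t\le s}u_ta_{j_t},\qquad J=\frac1n\sum_{s=1}^nu_s^2\,\Gamma(r_{s-1}).$$

**Lemma A.1.** *For every $B,\varepsilon>0$ there is a constant $T$ such that, w.o.p., all walks of length $n=\lceil T\tau\rceil$ have $J\le1+\varepsilon$.*

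*Proof.* **A fixed walk.** For $a\sim\mu_0$, Taylor expansion of $e^g$ gives, uniformly in $r\in\mathbb R$ and $|u|\le B$,

$$\mathbb E\,e^{g(r+ua/\sqrt\tau)-g(r)}=1+\frac{u^2}{2\tau}(g''+g'^2)(r)+O(\tau^{-3/2}).$$

Let $G(r)=\sum_ig_i(r_i)$. By independence of the entries,

$$\exp\Big(G(r_s)-G(r_0)+\Lambda\sum_{t\le s}u_t^2\Gamma(r_{t-1})-Csm\tau^{-3/2}\Big)$$

is a supermartingale. We have $n\Lambda=(T+o(1))m$ and $|G(r_n)-G(r_0)|\le C_1m$, where $C_1$ depends only on the $g_c$. Markov's inequality gives

$$\mathbb P(J>1+\varepsilon/2)\le\exp\big(-(1+\varepsilon/2)Tm+C_1m+o(m)\big). \tag{6}$$

**A finite family of walks.** Given any walk, modify it in three ways.

- Reduce $r_0$ modulo the period and round it to a grid of mesh $\eta$.
- Round the weights toward zero to multiples of $1/\Lambda$.
- Cut the steps into consecutive blocks of length $b=\lceil\tau/\Lambda\rceil$, the last possibly shorter. Sort the indices within each block, keeping each weight with its index.

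Since $\log(ed/b)=\Lambda+O(\log\Lambda)$, the number of resulting walks is at most

$$(C/\eta)^m(C\Lambda)^n(ed/b)^{n+b}=\exp\big(m\log(C/\eta)+Tm+o(m)\big). \tag{7}$$

**The cost of the modification.** A fixed set of $n$ columns has operator norm at most $C(\sqrt m+\sqrt n+t)$ with probability $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). Since $\binom dn\le e^{2Tm}$, w.o.p.

$$\Big\|\sum_jv_ja_j\Big\|_2\le C_T\sqrt m\,\|v\|_2\quad\text{for all $v$ with at most $n$ nonzero entries.} \tag{8}$$

Consider the position just before a given index is added. Rounding the weights and sorting change its coefficient vector by at most $\sqrt n/\Lambda+2B\sqrt b=o(\sqrt\tau)$ in norm. By (8), that position moves by at most $(\eta+o(1))\sqrt m$, modulo the period. So $J$ changes by at most $C\eta+o(1)$, with $C$ independent of $T$.

Choose $\eta$ with $C\eta<\varepsilon/4$. Then choose $T$ with $T\varepsilon/2>C_1+\log(C/\eta)+1$. A union bound using (6) and (7) finishes the proof. ∎

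*Proof of Theorem 3.4.* Take $h_1,\dots,h_N$ from a countable subset of $C_c^\infty$ that is dense in the $C^1$ norm. For an integer $P$ so large that their supports lie in $(-P,P)$, define $g_c$ by

$$2g_c'(r)=\sum_{l\in\mathbb Z}(-1)^lh_c(r-2Pl).$$

Each $g_c$ has period $4P$. By the Borel–Cantelli lemma, almost surely the conclusion of Lemma A.1 holds eventually for each such choice and all rational $B,\varepsilon$.

Split $W$ into intervals of length $n$ and a remainder of length $o(|W|)$. Apply the lemma to each interval, pass to the subsequence, and let $\varepsilon\to0$. This gives

$$-\frac{\bar x^2}{2}\sum_cw_c\int(g_c''+g_c'^2)\,d\nu_c\le1 .$$

As $P\to\infty$, bounded convergence yields $-\bar x^2\sum_cw_c\int(2h_c'+h_c^2)\,d\nu_c\le8$. Take the supremum over the $h_c$ and use (2). ∎

## B PROOF OF THEOREM 4.1

We first run the algorithm on an infinite supply of units and show that each residual follows a diffusion. We then show that this run only ever selects from the first $d$ units. Write $\mu=\mu_0^{\otimes m}$ and $n=\lfloor\gamma_+d\rfloor$.

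### B.1 THE REFERENCE DIFFUSION

For a drift $h$ from (4), let $P_t$ be the semigroup of $dY=h(Y)\,dt+dB$. Its generator is $\mathcal Gf=\frac12f''+hf'$, and its invariant law $\nu^*$ has density proportional to $\exp(2\int_0^rh)$. Directly from (4),

$$h'\le C,\qquad h(r)\operatorname{sign}(r)\le C,\qquad \|h\|_\infty\le CH,\qquad\|h\|_{C^4}\le H^C .$$

**Lemma B.1.** *We have $\nu^*(h)=0$, $\nu^*(h^2)\to I(\nu)/4$, and $\nu^*\to\nu$ in total variation. Moreover,*

$$|P_tf(r)-\nu^*(f)|\le C\|f\|_\infty\cosh(r)\,e^{-\kappa t},\qquad \|P_tf\|_{C^4}\le H^Ce^{Ct}\|f\|_{C^4}. \tag{9}$$

*Proof.* Define $K'<K$ by $\omega\tan(\omega K')=H/2$. The function $\psi^*(r)=\psi(0)\exp\int_0^rh$ equals $\psi$ on $[-K',K']$ and is $O(1/H)$ at $\pm K'$. Outside this interval, $h$ points inward and $H/2\le|h|\le H$. So the outside contributes $O(H^{-3})$ to $\int\psi^{*2}$ and $O(H^{-1})$ to $\int h^2\psi^{*2}$. This proves both limits. Also $2h\psi^{*2}=(\psi^{*2})'$ integrates to zero.

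For the first bound in (9) we use Harris' theorem (Hairer & Mattingly, 2011; Hairer et al., 2011) in the following form. Suppose a kernel $P$ and a function $V\ge1$ satisfy $PV\le\lambda V+C$ with $\lambda<1$. Suppose also that, on each sublevel set of $V$, the total variation distance between any two transition laws is bounded away from 1. Then $P^tf(r)$ is within $C'\|f\|_\infty V(r)e^{-\kappa t}$ of the stationary mean, with constants depending only on these bounds.

Take $P=P_1$ and $V=\cosh$. The first condition follows from $\mathcal GV\le-V+C$. For the second, drive two copies by opposite Brownian motions. Until they meet, their distance satisfies $dZ\le CZ\,dt+2\,dB$, because $h'\le C$. Hence $e^{-Ct}Z_t\le Z_0+2\int_0^te^{-Cs}dB_s$. For bounded $Z_0$, the copies therefore meet by time 1 with probability bounded below uniformly in $m$.

For the second bound, the derivative of the flow in its starting point is $\exp\int_0^th'(Y_s)\,ds\le e^{Ct}$. Each derivative of order two to four solves $\dot Z=h'(Y)Z+p$, where $p$ is a polynomial in the lower-order derivatives and the derivatives of $h$. Variation of constants and the chain rule give the claim. ∎

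### B.2 AN INFINITE SUPPLY OF UNITS

Take a Poisson process of pairs $(a,U)$ with intensity $\mu\otimes du$ on $\mathbb R^m\times(0,\infty)$, and call $U$ the mark. Apply the selection rule of Algorithm 1 to all its points. Let $X_1,X_2,\dots$ be the selected vectors and $\mathcal F_s$ the σ-field of $X_1,\dots,X_s$. Put $Z_s=\int\tilde\rho_s\,d\mu$.

The soft local time construction (Popov & Teixeira, 2015, Section 4) gives two facts:

- Given $\mathcal F_s$, the vector $X_{s+1}$ has law $\tilde\rho_s\mu/Z_s$.
- The variables $e_s=Z_s\xi_s$ are i.i.d. standard exponentials, independent of the sequence $(X_s)$.

They hold because, after each step, the unselected points with their reduced marks form a fresh Poisson process. Until the end of this appendix, $R_s$ and $\theta_s$ refer to this run.

Fix $\alpha<\alpha'<(1+\alpha)/2$. Call step $s$ *good* if $\chi_2\|\theta_s\|_2^2\le2\alpha'\Lambda$, and let $\zeta$ be the first step that is not good.

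**Lemma B.2.** *At a good step, $Z_s\ge1-m^{-\kappa}$. The conditional density of $X_{s+1}(i)$ with respect to $\mu_0$ is $1+\theta_{s,i}\chi+O(m^{-\kappa}|\theta_{s,i}|)$, uniformly. Consequently, for some $\kappa_0\in(0,\frac14)$ and every good $s\ge s_i$,*

$$\mathbb E[f(R_{s+1,i})\mid\mathcal F_s]=P_{1/\tau}f(R_{s,i})+O\big(m^{-\kappa_0}\tau^{-1}\|f\|_{C^4}\big). \tag{10}$$

*Proof.* Drop the index $s$. We have $\sum_i|\theta_i|^3\le CmH^3\tau^{-3/2}=o(1)$. For fixed $t\in(0,1)$, Taylor expansion of each factor gives

$$\int\rho^{1+t}d\mu\le\exp\big(\tfrac12t(1+t)\chi_2\|\theta\|_2^2+o(1)\big)\le2e^{t(1+t)\alpha'\Lambda}.$$

Choose $t$ with $(1+t)\alpha'<(1+\alpha)/2$. Then

$$\int\rho\,\mathbf 1_{\{\rho\ge D/2\}}d\mu\le(2/D)^t\int\rho^{1+t}d\mu\le m^{-\kappa},$$

which bounds $1-Z$. The same estimate holds for the product $\rho_{-i}$ with factor $i$ omitted.

It follows that $\Psi(u)=\int\min(u\rho_{-i},D)\,d\mu$ has slope in $[1-m^{-\kappa},1]$ on $[\frac12,2]$. The unnormalized marginal density is therefore

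$$\Psi(1+\theta_i\chi)=\Psi(1)+\theta_i\chi+O(m^{-\kappa}|\theta_i|).$$

Integrating gives $Z=\Psi(1)+O(m^{-\kappa}|\theta_i|)$, and dividing gives the stated density.

Under this density, the mean is $\theta_i(1+O(m^{-\kappa}))$, the second moment is $1+O(|\theta_i|)$, and the third absolute moment is bounded. By Taylor expansion, the left side of (10) equals $f+\mathcal Gf/\tau$ up to the stated error. Finally, $P_{1/\tau}f=f+\mathcal Gf/\tau+O(H^C\tau^{-2}\|f\|_{C^4})$. ∎

### B.3 CONFINEMENT AND MIXING

Let $\ell_1=\lceil de^{-\Lambda/4}\rceil$. Call sample $i$ *settled* at time $s$ if $s\ge s_i+\ell_1$.

**Lemma B.3.** *W.o.p., $|R_{s,i}|\le K_i+\varepsilon$ whenever $s\le\min(\zeta,n)$ and $i$ is settled at time $s$.*

*Proof.* Before time $s_i$ the scores ignore coordinate $i$, so its unscaled increments are i.i.d. with law $\mu_0$. Hence $|R_{s_i,i}|\le\sqrt{d/\tau}\,\log m$ w.o.p. Condition on a history up to $s_i$ with this property.

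Let $V(r)=\cosh(Hr)$. Expand $e^{\pm HX_{s+1}(i)/\sqrt\tau}$ under the density in Lemma B.2, using sub-Gaussianity for the remainder. At a good step $s\ge s_i$ with $R_{s,i}=r$, this gives

$$\mathbb E[V(R_{s+1,i})\mid\mathcal F_s]=V(r)\Big(1+\frac{Hh_i(r)\tanh(Hr)+H^2/2+o(1)}{\tau}\Big).$$

The numerator is at most $-1$ for $|r|\ge K_i$ and at most $CH^2$ otherwise. So the right side is at most $(1-1/\tau)V(r)+e^{HK_i}$. For $s\ge s_i+\ell_1$, iteration gives

$$\mathbb E\big[V(R_{s,i})\mathbf 1_{\{s\le\zeta\}}\big]\le\exp\big(-\ell_1/\tau+H\sqrt{d/\tau}\log m\big)+\tau e^{HK_i}\le1+\tau e^{HK_i},$$

where we used $d/\tau=\Lambda e^\Lambda$. By Markov's inequality, the failure probability for a given $(s,i)$ is at most $C\tau e^{-\varepsilon H}$. Take a union bound. ∎

**Lemma B.4.** *There is $\kappa_1>0$ such that the following holds with $\ell=\lceil\kappa_1\tau\log m\rceil$. Fix $\ell\le s\le n$ and functions $f_c$ with $\|f_c\|_{C^4}\le H^C$. Let $v\in\mathbb R^m$ be $\mathcal F_{s-\ell}$-measurable and supported on $\{i:s_i\le s\}$, with $\|v\|_\infty\le H^C$. Then, w.o.p., either $s>\zeta$ or*

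$$\Big|\frac1m\sum_iv_i\big(f_i(R_{s,i})-\nu_i^*(f_i)\big)\Big|\le m^{-\kappa}.$$

*Proof.* At most $1+Cm(\ell_1+\ell)/d\le m^{1-\kappa}$ samples in the support of $v$ are unsettled at time $s-\ell$. Their contribution is negligible, so set their $v_i$ to zero. For $s-\ell\le t\le s$, define

$$\Phi_t=\frac1m\sum_iv_i\,\big(P_{(s-t)/\tau}f_i\big)(R_{t,i}),$$

using each sample's own semigroup. By (9), we may choose $\kappa_1$ so small that $\|v\|_\infty\|P_uf_c\|_{C^4}\le Q:=m^{\kappa_0/2}$ for all $u\le\ell/\tau$.

By Lemma B.3 and the first bound in (9), $\Phi_{s-\ell}$ is within $m^{-\kappa}$ of $\frac1m\sum_iv_i\nu_i^*(f_i)$. By (10), the conditional means of the increments of $\Phi$ before $\zeta$ sum to $O(Qm^{-\kappa_0}\log m)$.

It remains to bound the martingale part. Under the product law $\rho_t\mu$, the variable $\Phi_{t+1}$ is a sum of $m$ independent terms. Each term is a $Q/(m\sqrt\tau)$-Lipschitz function of a sub-Gaussian coordinate. The centered sum therefore has sub-Gaussian norm $O(Q/\sqrt{m\tau})$. At a good step, the true law has density at most $1/Z_t\le2$ with respect to the product law. So the same bound holds, with another constant, under the true law and about the true mean.

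By Azuma's inequality for sub-Gaussian differences, the martingale stopped at $\zeta$ has sub-Gaussian norm $O(Q\sqrt{\log m/m})$. It is therefore at most $m^{-1/4}$ in absolute value, w.o.p. ∎

We apply Lemma B.4 three times, with union bounds over the times involved.

**(i) All steps are good.** Take $f_c=h_c^2$ and $v_i=\mathbf 1_{\{s_i\le s\}}$. By Lemma B.1, $\chi_2\|\theta_s\|_2^2\le(2\alpha+o(1))\Lambda$ for $\ell\le s\le\min(\zeta,n)$. The same holds for $s<\ell$, since only $m^{1-\kappa}$ samples are then active. If $\zeta\le n$, step $\zeta$ would thus be good, a contradiction. Hence $\zeta>n$ w.o.p.

**(ii) Distant steps are nearly orthogonal.** For $t\le s-\ell$, take $f_c=h_c$ and $v=\sqrt\tau\,\theta_t$. Since $\nu_c^*(h_c)=0$, w.o.p.

$$|\langle\theta_t,\theta_s\rangle|\le m^{-\kappa}\qquad\text{for all }s,t\le n\text{ with }|s-t|\ge\ell. \tag{11}$$

**(iii) The errors have the target laws.** All samples are settled at all times in $\mathcal K$. Take $v=\mathbf 1_{\mathcal D_c}$. Let $f$ range over a finite smooth net of the bounded Lipschitz unit ball on $[-K_c-\varepsilon,K_c+\varepsilon]$. With Lemmas B.1 and B.3, this gives both conclusions of Theorem 4.1 for the infinite run.

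### B.4 THE SUPPLY IS NOT EXHAUSTED

The original mark of the point selected at step $s$ is $G_s(X_{s+1})$, where

$$G_s(a)=\sum_{t\le s}e_t\,\tilde\rho_t(a)/Z_t .$$

**Lemma B.5.** *W.o.p., $G_s(X_{s+1})\le(1+\gamma_+)d/2$ for all $s<n$.*

*Proof.* Condition on a history $X_1,\dots,X_s$ for which all steps up to $s$ are good and (11) holds up to time $s$. First let $a\sim\mu$ be independent of everything else. Put $q=\lceil\log^2m\rceil$.

Suppose that $p\le q$ and that the times $t_1,\dots,t_p$ are pairwise at least $\ell$ apart. Expanding in each coordinate and using (11) gives

$$\mathbb E\prod_{j=1}^p\rho_{t_j}(a)\le\exp\Big(\chi_2\sum_{j<j'}\langle\theta_{t_j},\theta_{t_{j'}}\rangle+O\big(mq^3H^3\tau^{-3/2}\big)\Big)\le2. \tag{12}$$

Expand $G_s(a)^q$ as a sum over tuples $(t_1,\dots,t_q)$. Scan each tuple from left to right. Call an entry *new* if it is at distance at least $\ell$ from all earlier new entries, and *old* otherwise. A new entry has at most $n$ possible values, and an old entry has at most $2q\ell$.

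Bound $\tilde\rho_t$ by $\rho_t$ at new entries and by $D$ at old entries. Every repeated occurrence of a time is old, so $\mathbb E\prod_je_{t_j}\le q^{\#\mathrm{old}}$. Using (12) and summing over the patterns of new and old entries, we obtain

$$\mathbb E\,G_s(a)^q\le2\Big(\frac{n+2q^2\ell D}{1-m^{-\kappa}}\Big)^q\le2\big((\gamma_++o(1))d\big)^q .$$

The last step uses $\ell D=O(de^{-(1-\alpha)\Lambda/2})$. Markov's inequality now gives

$$\mathbb P\big(G_s(a)>(1+\gamma_+)d/2\big)\le2e^{-\kappa q}.$$

Given the history and the $e_t$, the vector $X_{s+1}$ has density at most $2D\le2d$ with respect to $\mu$. Replacing $a$ by $X_{s+1}$ and summing over $s$ thus costs only a polynomial factor. ∎

*Proof of Theorem 4.1.* Take the $d$ Poisson points with the smallest marks and label them in uniformly random order. Divide their marks by the $(d+1)$-st smallest mark. The result has exactly the law of the input $(a_j,U_j)_{j\le d}$ of Algorithm 1. The selection rule is unaffected by a common rescaling of the marks.

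W.o.p., the $d$-th smallest mark exceeds $(1+\gamma_+)d/2$. By Lemma B.5, the first $n$ selections of the infinite run then lie among these $d$ points. By induction on the step, the two runs make the same first $n$ selections, so (iii) applies to Algorithm 1. Each step costs $O(md)$ operations. ∎

## C PROOFS OF THEOREM 3.3 AND COROLLARY 3.5

**Lemma C.1.** *Suppose $(\nu_c)$ satisfies (3), and let $L_c\ge0$ be continuous with $\int L_c\,d\nu_c<\infty$. For every $\varepsilon>0$ there are regular laws $\nu_c'$ that satisfy (3) strictly, with $\mathrm{dist}(\nu_c,\nu_c')\le\varepsilon$ and $\int L_c\,d\nu_c'\le\int L_c\,d\nu_c+\varepsilon$.*

*Proof.* Mix each $\nu_c$ with a small amount of a fixed compactly supported law whose Fisher information is less than 8. By (2), $I$ is convex, so (3) becomes strict.

Multiply the square root of each density by a wide smooth cutoff with values in $[0,1]$. Mollify the result to obtain $0\le\phi\in C_c^\infty(-K,K)$ for some $K$. Add $\delta\cos(\pi r/2K)\mathbf 1_{\{|r|<K\}}$ and normalize. Performed in this order, each operation can be made arbitrarily small in $H^1$ and increases the loss by arbitrarily little. The final law is regular, with $g=\log(\delta+\phi/\cos(\omega r))$ plus a constant. ∎

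*Proof of Theorem 3.3.* For necessity, pass to a subsequence along which the convergence is almost sure, and apply Theorem 3.4 with $W=\mathcal K$ and $x_j=1$. Sufficiency follows from Lemma C.1 with $L_c=0$, Theorem 4.1, and a diagonal choice of $\varepsilon\to0$. ∎

*Proof of Corollary 3.5.* (a) Suppose that the optimal average loss stays below the infimum by a fixed amount along a subsequence. The $L_c$ are coercive, so the averaged empirical laws are tight. Their subsequential limits satisfy (3) by Theorem 3.4, which contradicts lower semicontinuity of $\nu\mapsto\int L_c\,d\nu$. For the upper bound on the maximum, apply Lemma C.1 and Theorem 4.1. The residuals stay in a fixed compact set, so uniform convergence of their laws gives uniform convergence of the loss.

(b) Let $v_c$ be the second moment of $\nu_c$. The Cramér–Rao inequality gives $I(\nu_c)\ge1/v_c$, with equality for centered Gaussians. By Cauchy–Schwarz, the minimum of $\sum_cw_c\lambda_cv_c$ subject to $\sum_cw_c/v_c\le8$ is the stated value.

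(c) By Wirtinger's inequality, a law supported in $[-K,K]$ has $I\ge\pi^2/K^2$. Equality holds for the regular law with constant $g$. Theorem 3.4 therefore excludes every $K<\pi/\sqrt8$, and Theorem 4.1 attains every $K>\pi/\sqrt8$.

(d) The maximum over $k$ is at least the weighted average appearing in Theorem 3.4. The arguments for (a) and (b), with 8 replaced by $8/\bar x^2$, give the lower bound. Constant weights $x_j=\bar x$ attain it, by (b) applied to the labels $y/\bar x$. ∎

## D PROOF OF THEOREM 5.1

The first claim of (a) is (8) with $T=1$. The second is the lower-bound argument for Corollary 3.5(a) and (b), applied on $W$.

For (b), put $n=\lceil m^{1+\varepsilon/2}\rceil$ and $\eta=e^{-n/(10m)}$. The next lemma is a second-moment argument in the style of Turner et al. (2020), with a nonzero target.

**Lemma D.1.** *Let $b_1,\dots,b_n\sim\mathcal N(0,I_m)$ be independent. Fix $t\in\mathbb R^m$ with $w=\|t\|_2^2=O(m)$, and let*

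$$\Delta=\min_{s\in\{\pm1\}^n}\Big\|t+n^{-1/2}\sum_js_jb_j\Big\|_2 .$$

*Then $\mathbb P(\Delta\le\eta\sqrt n)\ge e^{-2w^2/n}/12$. Moreover, $\Delta^2\le8w^2/n+8\log^2m$ w.o.p.*

*Proof.* Let $\varphi_v$ be the density of $\mathcal N(0,vI_m)$, and set $Y=2^{-n}\sum_s\varphi_{\eta^2}(t+n^{-1/2}\sum_js_jb_j)$. Then $\mathbb EY=\varphi_{1+\eta^2}(t)$. Let $u$ be the mean of $n$ independent signs and put $z=u/(1+\eta^2)$. The formula for the bivariate Gaussian density gives

$$\frac{\mathbb EY^2}{(\mathbb EY)^2}=\mathbb E\Big[(1-z^2)^{-m/2}\exp\Big(\frac{w}{1+\eta^2}\cdot\frac z{1+z}\Big)\Big].$$

On $|u|\le\frac12$, the integrand is at most $e^{mu^2+w|u|}\le e^{nu^2/4+2w^2/n}$, and $\mathbb Ee^{nu^2/4}\le\sqrt2$. The event $|u|>\frac12$ contributes at most $2e^{-n/8}(2/\eta^2)^{m/2}e^w=o(1)$. So the ratio is at most $3e^{2w^2/n}$.

By the Paley–Zygmund inequality, $Y\ge\mathbb EY/2$ with probability at least $e^{-2w^2/n}/12$. On this event,

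$$\Delta^2\le\eta^2\big(m\log(2/\eta^2)+w+2\big)\le\eta^2n .$$

Finally, $\Delta$ is a 1-Lipschitz function of the Gaussian entries. Gaussian concentration and the first claim give $\mathbb E\Delta\le\eta\sqrt n+2w/\sqrt n+3$. Concentration again gives $\Delta\le2w/\sqrt n+2\log m$ w.o.p. ∎

*Proof of Theorem 5.1(b).* Measure the unscaled residual $\sqrt\tau R_k$ in units of $\sqrt{n/2}$, and call the result $t$. To *discard* a unit means to place it at the end of the ranking.

Let $\delta=\frac12\min(\gamma_-,1-\gamma_+)$. Apply Theorem 4.1 to the first $\lfloor\delta d\rfloor$ units, with the labels rescaled accordingly. Keep the first half of the resulting order and discard the rest. W.o.p., this leaves $\|t\|^2=O(m^2/n)\le m$.

Process the other units in *trials*. Let $J=\lceil2/\varepsilon\rceil+2$, and choose a constant integer $J'$ with $J/(2J+J')<(1-\gamma_+)/2$. A trial appends $J'n$ fresh units. It also takes $Jn$ fresh pairs $(a,a')$, appends one member of each pair, and discards the other. The discarded fraction is small enough that complete trials cover all of $\mathcal K$.

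The chosen member of a pair is $\frac12(a+a')\pm\frac12(a-a')$, and these two Gaussian terms are independent. First reveal the $J'n$ unpaired units and all the midpoints, and add them to $t$. If the trial began with $\|t\|^2\le m$, then now $\|t\|^2=O(m)$ w.o.p. Next choose the signs in $J$ successive groups of $n$, minimizing the norm each time.

By Lemma D.1, w.o.p. each group replaces $w=\|t\|^2$ by at most $Cm^{-\varepsilon/2}w+8\log^2m$. Thus $w=O(\log^2m)$ after $J-1$ groups, and again after the last group. In particular, the next trial begins with $\|t\|^2\le m$. Given $w=O(\log^2m)$, the last group achieves $\|t\|\le\eta\sqrt n$ with conditional probability at least $1/13$. In that case, the size $k$ at the end of the trial satisfies $\|R_k\|_2\le\eta n\le\exp(-m^{\varepsilon/3})$.

Any $\lceil m^{1+\varepsilon}\rceil$ consecutive sizes in $\mathcal K$ contain at least $\kappa m^{\varepsilon/2}$ complete trials. W.o.p., at least one of them succeeds. A union bound over the intervals completes the proof. ∎
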